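# Conservative and dual-weak-monotonic learning of r.e. languages by enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that sees only positive data never receives a counterexample to a conjecture that is too large. Jain and Sharma proved two simulation theorems about strategies for coping with this difficulty. For r.e. languages, weak-monotonic learners can be replaced by conservative ones, and arbitrary learners can be replaced by dual-weak-monotonic ones.

This paper derives both theorems, at full strength, from one short construction. A single relation between sets and sequences determines both what a conjecture contains and when it is refuted. The conservative learner chooses the first unrefuted entry of a fixed list, and one extra clause gives the dual-weak-monotonic learner. No normal form for learners is needed, and the learners build no auxiliary text. The same construction shows that every identifiable class of infinite languages is conservatively identifiable.

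## 1 Introduction

In Gold's model of language learning [Gol67], a machine reads a listing of a language and conjectures a grammar after each item. It succeeds if its conjectures settle on one correct grammar. Since the listing never says what lies outside the language, the data cannot contradict an overly general conjecture.

Three well-known strategies restrict what a learner may do while its conjecture still covers the data. A *conservative* learner (Angluin [Ang80]) must keep the conjecture. A *weak-monotonic* learner (Jantke [Jan91]) may only enlarge the conjectured language, and a *dual-weak-monotonic* learner (Kapur [Kap92]) may only shrink it.

The central results of Jain and Sharma [JS98, Theorems 21 and 19] are

$$\mathbf{C\text{-}WMON}\subseteq\mathbf{G\text{-}CONSV}\qquad\text{and}\qquad\mathbf{TxtEx}=\mathbf{G\text{-}DWMON}.$$

Here **C** means that the strategy is followed on the class being learned, and **G** that it is followed on all inputs. The equivalence of weak-monotonic and conservative learning was obtained independently by Kinber and Stephan [KS95]. It was later proved in more general forms by Kötzing and Palenta [KP16] and by Doskoč and Kötzing [DK20b, Theorem 6].

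The proofs in [JS98] and [DK20b], the latter of which follows [KP16], share a plan. Each conjecture of the given machine is cut off when a possible mind change is discovered. The new learner uses a second test to decide when to leave a conjecture, and the two tests have to be reconciled. It also builds, recursively, a rearranged text on which to run the given machine. In [DK20b] that machine is first made syntactically decisive. In [JS98] the second theorem needs its own simulation, which starts from Fulk's normal form [Ful90].

We shorten this in three ways.

1. One relation, "the set $X$ refutes the sequence $\sigma$", replaces both tests. It is preserved when $X$ grows, and a conjecture is drawn from a chain of sets that do not refute it. Hence refuting data automatically contradict the conjecture.
2. A single minimization over a fixed list replaces the recursively built text and the normal forms.
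3. The second theorem follows from the construction for the first by a two-case definition.

Section 2 fixes notation and Section 3 defines the strategies. Section 4 contains the proofs, which assume nothing beyond the s-m-n theorem. Section 5 records the sources of the ideas used. The examples in [JS98] that separate other strategies are not revisited.

## 2 Preliminaries

### 2.1 Notation

We write $N$ for the set of natural numbers and $W_i$ for the r.e. set with grammar $i$ in an acceptable numbering [Rog67]. The finite set $W_{i,s}$ is the part of $W_i$ enumerated in $s$ steps. It can be computed from $i$ and $s$, and it grows with $s$. The symbol $\bot$ stands for "no conjecture", and we put $W_\bot=W_{\bot,s}=\emptyset$. For finite $D$, we let $\mathrm{ind}(D)$ be a grammar for $D$ computed from $D$.

### 2.2 Language Learning

SEQ is the set of finite sequences of natural numbers and pause symbols $\#$. The letters $\gamma,\rho,\sigma,\tau$ range over SEQ. We write $|\sigma|$ for the length of $\sigma$, $\mathrm{content}(\sigma)$ for the set of numbers in it, and $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. We say that $\sigma$ is *over* $X$ if $\mathrm{content}(\sigma)\subseteq X$. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$.

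**Definition 1** [Gol67]

(a) A *learning machine* is a total computable map $\mathbf M:\mathrm{SEQ}\to N\cup\{\bot\}$.

(b) $\mathbf M$ *identifies* $L$ if for each text $T$ for $L$ there is an $i\in N$ such that $W_i=L$ and $\mathbf M(T[n])=i$ for almost all $n$.

(c) $\mathbf{TxtEx}$ consists of the classes all of whose members are identified by one machine.

In [JS98] a machine may not return to $\bot$ after making a conjecture. The machines constructed below never output $\bot$.

## 3 Generalization and Specialization Strategies

**Definition 2** [Ang80, Jan91, Kap92] Consider all pairs $\sigma\subseteq\tau$ over $L$ such that $\mathbf M(\sigma)\ne\bot$ and $\mathrm{content}(\tau)\subseteq W_{\mathbf M(\sigma)}$. The machine $\mathbf M$ is

(a) *conservative on $L$* if $\mathbf M(\sigma)=\mathbf M(\tau)$ for all such pairs;

(b) *weak-monotonic on $L$* if $W_{\mathbf M(\sigma)}\subseteq W_{\mathbf M(\tau)}$ for all such pairs;

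(c) *dual-weak-monotonic on $L$* if $W_{\mathbf M(\sigma)}\supseteq W_{\mathbf M(\tau)}$ for all such pairs.

We omit "on $L$" when the property holds for every $L\subseteq N$.

**Definition 3** A class $\mathcal L$ is in **G-CONSV** if a conservative machine identifies all its members. It is in **C-CONSV** if some machine identifies, and is conservative on, all its members. The collections **G-WMON**, **C-WMON**, **G-DWMON** and **C-DWMON** are defined likewise from (b) and (c).

## 4 Results

Fix an arbitrary learning machine $\mathbf M$. We begin with the relation on which both theorems rest.

**Definition 4** Let $X\subseteq N$.

(a) A *challenge to $\sigma$ in $X$* is a sequence $\tau\supseteq\sigma$ over $X$ with $\mathbf M(\tau)\neq\mathbf M(\sigma)$.

(b) The challenge is *early* if $X\not\subseteq W_{\mathbf M(\sigma),|\tau|}$.

(c) $X$ *refutes* $\sigma$ if there is an early challenge to $\sigma$ in $X$.

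(d) $H_\sigma=\bigcup\,\{W_{\mathbf M(\sigma),s}\mid s\in N \text{ and } W_{\mathbf M(\sigma),s}\text{ does not refute }\sigma\}$.

Informally, $X$ refutes $\sigma$ if data from $X$ can dislodge the conjecture $\mathbf M(\sigma)$ before that conjecture has enumerated all of $X$.

**Lemma 1**

*(a) An early challenge to $\sigma$ in $X$ is also one in every superset of $X$, and in some finite subset of $X$.*

*(b) If $X\subseteq W_{\mathbf M(\sigma),s}$, then every early challenge to $\sigma$ in $X$ has length less than $s$. Consequently $H_\sigma$ is r.e., uniformly in $\sigma$.*

*(c) No finite subset of $H_\sigma$ refutes $\sigma$.*

PROOF. (a) The claim about supersets is immediate. For the finite subset, take the content of the challenge $\tau$ together with one element of $X-W_{\mathbf M(\sigma),|\tau|}$.

(b) If $|\tau|\ge s$, then $X\subseteq W_{\mathbf M(\sigma),|\tau|}$, so $\tau$ is not early. A finite search therefore decides whether $W_{\mathbf M(\sigma),s}$ refutes $\sigma$.

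(c) The empty set refutes nothing. The sets in the union defining $H_\sigma$ form a chain, so a nonempty finite subset of $H_\sigma$ lies in one of them. Now apply (a). ∎

We next define the conservative machine. Fix an effective list $\sigma_0,\sigma_1,\ldots$ of all of SEQ in which $\sigma_k$ is over $\{0,\ldots,k\}$. (Any effective list can be given this property by inserting copies of the empty sequence.) By Lemma 1(b) and the s-m-n theorem, there is a computable $g$ with $W_{g(k,F)}=H_{\sigma_k}-F$ for all $k$ and all finite $F$.

Let $\rho$ have content $D$. Call $k$ *viable at $\rho$* if $\sigma_k$ is over $D$ and has no early challenge in $D$ of length at most $|\rho|$. This is decidable. Any $k$ with $\sigma_k=\rho$ is viable, since every challenge to $\rho$ is longer than $\rho$. Let $\kappa(\rho)$ be the least index viable at $\rho$, and put

$$\mathbf M'(\rho)=g\bigl(\kappa(\rho),\ \{0,\ldots,\kappa(\rho)\}-D\bigr).$$

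Unseen small numbers are left out of the conjecture because their arrival could make an earlier index viable. The next lemma describes what happens in the limit.

**Lemma 2** *Suppose $\mathbf M$ identifies $L$. There is a least $k$ such that $\sigma_k$ is over $L$ and is not refuted by $L$. For this $k$ the following hold.*

*(a) On every text $T$ for $L$, $\kappa(T[n])=k$ for almost all $n$.*

*(b) If $\sigma_k$ has no challenge in $L$, then $W_{\mathbf M(\sigma_k)}=L$. Otherwise $L$ is a finite subset of $W_{\mathbf M(\sigma_k)}$.*

*(c) If $W_{\mathbf M(\sigma_k)}=L$, then $\mathbf M'$ identifies $L$.*

PROOF. Let $T$ be a text for $L$. The existence of $k$ follows by the argument of Blum and Blum [BB75]. Suppose every sequence over $L$ had a challenge in $L$. Let $\gamma_0$ be empty, and let $\gamma_{i+1}$ be a challenge to $\gamma_i$ in $L$ followed by $T(i)$. Then $\bigcup_i\gamma_i$ would be a text for $L$ on which $\mathbf M$ diverges.

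(a) By Lemma 1(a), no subset of $L$ refutes $\sigma_k$. So $k$ is viable once the content of $\sigma_k$ has appeared. Let $j<k$. If $\sigma_j$ is not over $L$, then $j$ is never viable along $T$. Otherwise $L$ refutes $\sigma_j$. By Lemma 1(a), one fixed $\tau$ is then an early challenge to $\sigma_j$ in $\mathrm{content}(T[n])$ for all large $n$. So $j$ is not viable at $T[n]$ for all large $n$.

(b) If there is no challenge, then $\mathbf M$ converges to $\mathbf M(\sigma_k)$ on the text consisting of $\sigma_k$ followed by $T$. Hence $W_{\mathbf M(\sigma_k)}=L$. If there is a challenge $\tau$, it is not early, so $L$ is contained in the finite set $W_{\mathbf M(\sigma_k),|\tau|}$.

(c) Each $W_{\mathbf M(\sigma_k),s}$ is a subset of $L$, so it does not refute $\sigma_k$. Hence $H_{\sigma_k}=L$. By (a), $\mathbf M'$ converges on $T$ to $g(k,\{0,\ldots,k\}-L)$, which is a grammar for $L$. ∎

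**Theorem 3** *The machine $\mathbf M'$ is conservative. If $\mathbf M$ identifies $L$, and either $L$ is infinite or $\mathbf M$ is weak-monotonic on $L$, then $\mathbf M'$ identifies $L$. In particular,* $\mathbf{C\text{-}WMON}\subseteq\mathbf{G\text{-}CONSV}$.

PROOF. Let $\rho\subseteq\rho'$ have contents $D$ and $D'$, and let $k=\kappa(\rho)$. We first observe:

> $(*)$ If $D'$ agrees with $D$ on $\{0,\ldots,k\}$ and does not refute $\sigma_k$, then $\kappa(\rho')=k$.

Indeed, $k$ is then viable at $\rho'$. For $j<k$, either $\sigma_j$ is not over $D$, or it has an early challenge in $D$ of length at most $|\rho|$. In the first case it is not over $D'$ either. In the second case the challenge persists in $D'$ by Lemma 1(a). So $j$ is not viable at $\rho'$.

Now suppose $D'\subseteq W_{\mathbf M'(\rho)}=H_{\sigma_k}-(\{0,\ldots,k\}-D)$. Then $D'$ agrees with $D$ on $\{0,\ldots,k\}$, and by Lemma 1(c) it does not refute $\sigma_k$. By $(*)$, $\mathbf M'(\rho')=\mathbf M'(\rho)$. Thus $\mathbf M'$ is conservative.

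For identification, take $k$ from Lemma 2. By part (c) of that lemma, it suffices to show $W_{\mathbf M(\sigma_k)}=L$. Part (b) gives this if $L$ is infinite, and gives $L\subseteq W_{\mathbf M(\sigma_k)}$ in every case. If $\mathbf M$ is weak-monotonic on $L$, extend $\sigma_k$ along a text for $L$ to a sequence $\tau$ with $W_{\mathbf M(\tau)}=L$. Since $\mathrm{content}(\tau)\subseteq L\subseteq W_{\mathbf M(\sigma_k)}$, weak monotonicity yields $W_{\mathbf M(\sigma_k)}\subseteq L$. (This inclusion is trivial if $\mathbf M(\sigma_k)=\bot$.) ∎

A machine that is conservative on $L$ is weak-monotonic on $L$, and each global requirement implies its class version. We therefore obtain the following.

**Corollary 4**

*(a)* $\mathbf{G\text{-}CONSV}=\mathbf{C\text{-}CONSV}=\mathbf{G\text{-}WMON}=\mathbf{C\text{-}WMON}$.

*(b) A class of infinite languages is in* **G-CONSV** *if and only if it is in* **TxtEx**.

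The other collections in [JS98, Corollaries 22 and 23] lie between **G-CONSV** and **C-WMON** by definition, so they also coincide with those in (a).

By Lemma 2, $\mathbf M'$ can miss a language identified by $\mathbf M$ only if its final sequence has a challenge, and the language is then finite. This suggests conjecturing the data themselves whenever a challenge is in sight.

**Theorem 5** $\mathbf{TxtEx}=\mathbf{G\text{-}DWMON}=\mathbf{C\text{-}DWMON}$.

PROOF. It suffices to give a dual-weak-monotonic machine that identifies every language identified by $\mathbf M$. Call $\rho$ *doubtful* if $\sigma_{\kappa(\rho)}$ has a challenge in $\mathrm{content}(\rho)$ of length at most $|\rho|$. This is decidable. Put

$$\mathbf M''(\rho)=\begin{cases}\mathrm{ind}(\mathrm{content}(\rho)),&\text{if $\rho$ is doubtful;}\\ \mathbf M'(\rho),&\text{otherwise.}\end{cases}$$

We first show that $\mathbf M''$ is dual-weak-monotonic. Let $\rho\subseteq\rho'$ have contents $D$ and $D'$, with $D'\subseteq W_{\mathbf M''(\rho)}$. Let $k=\kappa(\rho)$.

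*Case 1: $\rho$ is not doubtful.* Since $\mathbf M'$ is conservative, $\mathbf M'(\rho')=\mathbf M'(\rho)=\mathbf M''(\rho)$. So $\mathbf M''(\rho')$ is either $\mathbf M''(\rho)$ or a grammar for $D'$. Either way, $W_{\mathbf M''(\rho')}\subseteq W_{\mathbf M''(\rho)}$.

*Case 2: $\rho$ is doubtful, because of a challenge $\tau$.* Here $W_{\mathbf M''(\rho)}=D$, so $D'=D$. As $k$ is viable at $\rho$, the challenge $\tau$ is not early, that is, $D\subseteq W_{\mathbf M(\sigma_k),|\tau|}$. By Lemma 1(b), an early challenge to $\sigma_k$ in $D$ would be shorter than $\tau$, which viability also excludes. Thus $D$ does not refute $\sigma_k$, and $(*)$ gives $\kappa(\rho')=k$. The same $\tau$ then makes $\rho'$ doubtful, so $\mathbf M''(\rho')=\mathbf M''(\rho)$.

Now suppose $\mathbf M$ identifies $L$. Let $T$ be a text for $L$, and take $k$ from Lemma 2, so that $\kappa(T[n])=k$ for almost all $n$. If $\sigma_k$ has no challenge in $L$, then only finitely many $T[n]$ are doubtful. So $\mathbf M''$ eventually agrees on $T$ with $\mathbf M'$, which identifies $L$ by Lemma 2(b) and (c). If $\sigma_k$ has a challenge in $L$, then almost every $T[n]$ is doubtful, and $L$ is finite by Lemma 2(b). So $\mathbf M''$ converges on $T$ to $\mathrm{ind}(L)$. ∎

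**Remark.** The machines $\mathbf M'$ and $\mathbf M''$ are obtained effectively from $\mathbf M$, and their outputs depend only on the content and length of the input. Also, Theorem 3 uses weak monotonicity only to exclude a conjecture that properly contains a finite target. The same proof therefore shows that a machine which never overgeneralizes its targets can be made both conservative and independent of the order of its data. This fact is known, by combining [KS16] with [DK20a].

## 5 Acknowledgements

The theorems are due to Jain and Sharma [JS98] and, in part, to Kinber and Stephan [KS95]. Several ingredients of the proof are also borrowed.

- Identification by enumeration is due to Gold [Gol67], and the locking sequence argument to Blum and Blum [BB75].
- The search for a least locking sequence comes from Schäfer-Richter [SR84] and Fulk [Ful90].
- Cutting off the enumeration of a conjecture, and falling back on the data seen so far, both appear in [JS98].
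- The learners of [JS98, Theorem 21] and [DK20b, Theorem 6], the latter following [KP16], already compare the length of a mind change with an enumeration stage. Their tests are the closest antecedents of Definition 4(b).

The contribution here is to make that comparison a monotone property of sets and to define the conjectures by that same property. Both theorems then follow from one least-index search. The claims of simplification rest on a comparison with the proofs in [JS98] and [DK20b]; the proof in [KS95] was not available for comparison.
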